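# Fourier sampling along continuous trajectories at the information-theoretic rate. The case of random sparse images with an empty region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing MRI, independent drawing of frequencies is usually the benchmark that continuous trajectories try to approach. We show that trajectories can do better. We consider images with independent coefficients of known law and uniform phase. A fraction $\rho$ of them is nonzero, except in a known empty ball, which may be arbitrarily small. Performance is measured by the mean square error as the number $n$ of pixels tends to infinity.

We prove an exact error recursion for a class of $O(n\log n)$ message passing algorithms, valid for every mask whose local limit has absolutely continuous spectrum. If this limit also has a small enough perimeter, recovery is stable under weak noise at any prescribed sampling rate above $\rho$. This applies to planar random walks with a small positive jump probability. With positive noise and a small enough ball, the same algorithms can need a rate of order $\rho\log(1/\rho)$ for independent drawings, and for random walks in dimension three or more. Finally, for any orthonormal wavelet basis with finite filters and fixed depth, in dimension at least two, we construct a single variable density path of length $(\rho+\varepsilon)n$ that gives error at most $\varepsilon$ under weak noise. For Gaussian nonzero coefficients, the rate $\rho$ is optimal up to the volume of the ball.

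## 1. Introduction

An MRI scanner measures the Fourier transform of an image along curves, whereas compressed sensing theory is mostly written for frequencies drawn independently. Chauffert, Ciuciu, Kahn and Weiss [5] proposed two ways to reconcile the two: random walks with occasional jumps, and travelling salesman paths. Their $\ell_1$ guarantee for random walks deteriorates with the inverse spectral gap, and in their experiments longer walks give worse images. They concluded that a sampler should mix quickly, and they judged their paths by comparison with independent drawings. They also asked which notion of mixing is relevant for general random sets, and how the sampling density should be chosen.

Let us recall what is known for random signals. Suppose that the $n$ entries of $x$ are independent copies of a variable $X$ with $\mathbb P(X\ne0)=\rho$, and that $\delta n$ measurements are taken. If the nonzero values have a density, recovery requires $\delta\ge\rho$ [20]. With unstructured matrices, approximate message passing stops at the larger rate
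$$\delta_{\rm AMP}=\sup_{\tau>0}\frac{\operatorname{mmse}(\tau)}{\tau},\qquad \operatorname{mmse}(\tau)=\mathbb E\big|X-\mathbb E[X\mid X+\sqrt\tau G]\big|^2,\tag{1.1}$$
where $G$ is standard Gaussian. This gap can be closed by *spatial coupling* [12, 6]. One uses a band matrix, and a wave of correct reconstruction spreads from a small seed through the signal. A Fourier coefficient, however, gives the same weight to all pixels. For this reason Javanmard and Montanari [10] replaced point samples by Gabor coefficients, and obtained numerical evidence of optimality.

The main objective of this paper is to show that a slowly mixing trajectory produces spatial coupling by itself. A clustered set of frequencies has a concentrated point spread function, so that aliasing is local in the image. An empty region, such as the air around a patient, provides the seed.

We make three contributions, all for the random model of Section 2.1 and in the limit $n\to\infty$.

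1. We define mixing for general masks and compute the error of a class of message passing schemes for every mixing sampler (Theorem 2.3). These schemes fail below $\delta_{\rm AMP}$ when the spectrum of the mask is sufficiently spread out, relative to the seed and the noise (Proposition 2.4).
2. We prove that every mixing sampler of small enough perimeter succeeds at any given rate $\delta>\rho$, under weak noise (Theorem 3.1). The random walks of [5] with rare jumps satisfy this condition in the plane. In dimension three they fall under Proposition 2.4 instead (Theorem 3.2).
3. For Fourier–wavelet matrices with finite filters and fixed depth, we construct a variable density path whose length per pixel exceeds the mean sparsity by an arbitrarily small amount (Theorem 4.1).

Section 2 introduces the samplers and the algorithms. Section 3 treats clustered masks and random walks, and Section 4 treats wavelets. Limitations are discussed in Section 5. The longer proofs are in the appendices.

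## Notation

| Notation | Definition |
|---|---|
| $n=N^d$ | number of pixels; pixels $j$ and frequencies $k$ lie in $\{0,\dots,N-1\}^d$ |
| $\mathbb T$, $u_j$ | the torus $(\mathbb R/\mathbb Z)^d$ with Lebesgue measure, and the position $j/N\in\mathbb T$ |
| $e(t)$ | $\exp(2\pi it)$ |
| $F$ | unitary Fourier transform, $(Fx)_k=n^{-1/2}\sum_jx_je(-k\cdot u_j)$ |
| $\omega$, $\theta_h$ | a mask in $\{0,1\}^{\mathbb Z^d}$, and the shift $(\theta_h\omega)_k=\omega_{k+h}$ |
| $T_h\varphi$ | $\varphi\circ\theta_h$ |
| local function | a complex function of finitely many coordinates of $\omega$ |
| $G$ | circular complex Gaussian variable of variance 1 |
| $I$ | a uniformly chosen pixel, independent of everything else |

## 2. Mixing samplers and their theoretical foundations

In [5], a sampler is described by the limit frequency of single points. We prescribe the limit frequency of every finite pattern. Finite masks are extended periodically to $\mathbb Z^d$.

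**Definition 2.1.** Let $\mu$ be a stationary law on $\{0,1\}^{\mathbb Z^d}$ with density $\delta=\mu(\omega_0=1)\in(0,1)$. We call $\mu$ *mixing* if its spectrum is absolutely continuous, that is, if every $\varphi\in L^2(\mu)$ has a spectral density $S_\varphi\in L^1(\mathbb T)$:
$$\mathbb E_\mu[T_h\varphi\,\bar\varphi]-|\mathbb E_\mu\varphi|^2=\int_{\mathbb T}e(h\cdot w)S_\varphi(w)\,dw\qquad(h\in\mathbb Z^d).$$
A sequence of random masks $\omega^N$ is a *$\mu$-sampler* if $n^{-1}\sum_k\varphi(\theta_k\omega^N)\to\mathbb E_\mu\varphi$ in probability for every local $\varphi$.

**Example 1.** Every shift-equivariant function of an i.i.d. field is mixing. Indeed, the centred square integrable functions of the field have an orthonormal product basis that the shifts permute freely. By the ergodic theorem, restrictions of almost every realization form a $\mu$-sampler.

**Example 2.** A particular case is the *Boolean model*. Let $R\subset\mathbb Z^d$ be a random set with $0<\mathbb E|R|<\infty$. Place a Poisson($\lambda$) number of independent copies of $R$ at each site, and take their union. The density is $1-\exp(-\lambda\mathbb E|R|)$. When $R=\{0\}$, this is independent sampling.

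### 2.1. The signal model

Let $X$ be a complex random variable with rotation invariant law, $\mathbb E|X|^2<\infty$ and $\rho=\mathbb P(X\neq0)\in(0,1)$. Let $B\subset\mathbb T$ be a known open ball of radius less than $1/2$. The image and the data are
$$x_j=\mathbf 1_{u_j\notin B}\,X_j,\qquad y_k=\omega^N_k\,\big(F(x+\sigma z)\big)_k.\tag{2.1}$$
The $X_j$ are copies of $X$, the $z_j$ are copies of $G$, and these variables and the mask are all independent. We write $X^u=\mathbf 1_{u\notin B}X$.

**Remark 1.** Suppose that the nonzero values of $X$ are standard Gaussian. Even if the support is revealed and $\sigma=0$, a set of $m$ samples leaves at least $|\operatorname{supp}x|-m$ Gaussian directions undetermined. At rate $\delta$, every estimator therefore has asymptotic error per pixel at least $\rho(1-|B|)-\delta$.

### 2.2. Reconstruction and state evolution

A *weight* is a function $\psi\in L^2(\mu)$ with $\psi=\omega_0\psi$ and $\mathbb E_\mu\psi=1$. The simplest one is the usual density compensation $\omega_0/\delta$. We let the weight of a sample depend on the surrounding pattern, and on the part of the image being reconstructed. Starting from $x^0=0$, set
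$$r^t_j=x^t_j+\frac1{\sqrt n}\sum_ke(k\cdot u_j)\,\psi_{t,u_j}(\theta_k\omega^N)\,(y-Fx^t)_k,\qquad x^{t+1}_j=\eta_{t,u_j}(r^t_j).\tag{2.2}$$
The associated *state evolution* starts from $v_0(u)=\sigma^2+\mathbb E|X^u|^2$ and reads
$$\tau_t(u)=\sigma^2+\int v_t(u+w)S_{\psi_{t,u}}(w)\,dw,\qquad v_{t+1}(u)=\sigma^2+\mathbb E\big|\eta_{t,u}\big(X^u+\sqrt{\tau_t(u)}\,G\big)-X^u\big|^2.\tag{2.3}$$

**Definition 2.2.** A *scheme* consists of finitely many steps (2.2), chosen independently of $N$, with the following properties.

1. For each $t$, the $\psi_{t,u}$ are local weights, and $u\mapsto\psi_{t,u}$ is constant on each cube of a finite grid.
2. The denoisers $\eta_{t,u}:\mathbb C\to\mathbb C$ are uniformly Lipschitz and commute with rotations. They are jointly continuous in $(u,r)$ for $u$ outside a closed null set.
3. The denoisers are divergence-free: $\mathbb E[\eta_{t,u}(X^u+\sqrt{\tau_t(u)}G)\,\bar G]=0$.

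Each step needs one FFT per cube and one more, so a scheme costs $O(n\log n)$ operations. Condition 3 comes from orthogonal AMP [13]. It was combined with density compensation in [14].

**Theorem 2.3.** *Consider the model (2.1), a mixing law $\mu$, a $\mu$-sampler and a scheme. Then $(u_I,x_I,r_I^t)$ converges in law to $(u,X^u,X^u+\sqrt{\tau_t(u)}G)$, where $u$ is uniform on $\mathbb T$, and*
$$\lim_{N\to\infty}\frac1n\mathbb E\|x^t-x\|_2^2=\int_{\mathbb T}v_t(u)\,du-\sigma^2 .$$

The proof is in Appendix 1. The closest earlier result is that of Dudeja, Sen and Lu [7]. It assumes identically distributed coordinates and off-diagonal Gram entries of order $n^{-1/2+\epsilon}$. Here the variance depends on the position, and no rate of incoherence is required. Our proof borrows the tree expansions of [3, 11] and the reduction to cactus graphs of [4, 8].

### 2.3. Samplers with a spread-out spectrum

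Define
$$\Lambda(\mu,B)=\frac1{\delta(1-\delta)}\sup_{u}\int_{B-u}S_{\omega_0}(w)\,dw .$$
For independent sampling, $S_{\omega_0}$ is constant and $\Lambda=|B|$.

**Proposition 2.4.** *Let $\delta<\delta_{\rm AMP}$. There are $c,m>0$, depending only on $\delta$ and the law of $X$, with the following property. If $\sigma>0$ and $\mu$ is a mixing law of density $\delta$ with $\Lambda(\mu,B)\le c\sigma^2$, then every scheme has limiting error at least $m(1-|B|)$.*

*Proof.* Choose $\tau_*$ such that $m:=\operatorname{mmse}(\tau_*)>\delta\tau_*$. Set $1/v_*=1/m-1/\tau_*$ and $c=1/(\delta\tau_*)-1/m$. We show by induction that $v_t-\sigma^2\ge v_*$ outside $B$. This suffices, since $v_*\ge m$.

Let $\eta$ be divergence-free at a level $\tau\ge\tau_*$, with mean square error $s$. Put $Y_*=X+\sqrt{\tau_*}G_1$ and $Y=Y_*+\sqrt{\tau-\tau_*}G_2$, with independent Gaussians. The errors of $\eta(Y)$ and $Y_*$ are uncorrelated, so their best convex combination has error $(1/s+1/\tau_*)^{-1}$. This is at least $m$, hence $s\ge v_*$. Taking $\eta=0$ gives the case $t=0$.

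It remains to deduce $\tau_t\ge\tau_*$ from the bound on $v_t$. Fix $u$ and $\psi=\psi_{t,u}$. Let $s_{\rm in}$ and $s_{\rm out}$ be the integrals of $S_\psi$ over $B-u$ and over its complement. Then $\tau_t(u)\ge\sigma^2s_{\rm in}+v_*s_{\rm out}$. The covariance of $\psi$ and $\omega_0$ is $1-\delta$. Splitting it between the two spectral sets and applying the Cauchy–Schwarz inequality twice, we get
$$\frac{1-\delta}{\delta}\le\big(\sqrt{s_{\rm out}}+\sqrt{\Lambda s_{\rm in}}\big)^2\le\Big(\frac1{v_*}+\frac\Lambda{\sigma^2}\Big)\tau_t(u)\le\frac{1-\delta}{\delta}\,\frac{\tau_t(u)}{\tau_*}.\qquad\square$$

**Remark 2.** For Gaussian nonzero values and small $\rho$, one has $\delta_{\rm AMP}\ge c'\rho\log(1/\rho)$. Indeed, take $1/\tau=\frac18\log(1/\rho)$ and $Y=X+\sqrt\tau G$. When $|Y|\le2$, the posterior odds of $X\neq0$ are at most $\sqrt\rho/(1-\rho)$, so that $|\mathbb E[X\mid Y]|\le1/4$. The event $\{1/2\le|X|\le1,\ |Y|\le2\}$ then contributes a constant times $\rho$ to $\operatorname{mmse}(\tau)$.

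## 3. Samplers along continuous curves

### 3.1. A short review of spatial coupling

Krzakala et al. [12] discovered that coupled Gaussian matrices reach the rate $\rho$. Donoho, Javanmard and Montanari [6] proved it. Fourier blocks were studied by simulation and replica computations in [2, 19], and orthogonally invariant blocks were treated rigorously by Takeuchi [17]. In these designs, as in [10], a measurement is concentrated on a small part of the signal. In (2.1), each measurement is an ordinary Fourier coefficient of the whole image, and only the mask is chosen.

### 3.2. Masks of small perimeter

Let $e_1,\dots,e_d$ be the canonical basis. The *perimeter* of $\mu$ is
$$\operatorname{per}(\mu)=\max_i\mu(\omega_0\ne\omega_{e_i})=\max_i\int|e(w_i)-1|^2S_{\omega_0}(w)\,dw .$$
It is small when the spectrum is concentrated near the origin, which is the opposite of the situation in Proposition 2.4. Our main result, proved in Appendix 2, is the following.

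**Theorem 3.1.** *Consider the model (2.1), and let $\rho<\rho'<\delta<1$. There is $\sigma_0>0$, depending only on $\rho'$, $\delta$ and the law of $X$, and for every ball $B$ there is $p_0>0$, such that the following holds. Let $\mu$ be any mixing law of density $\delta$ with $\operatorname{per}(\mu)\le p_0$. For all $0\le\sigma\le\sigma_0$ and $\varepsilon>0$, there is a scheme whose output $\hat x$ satisfies, for every $\mu$-sampler,*
$$\lim_{N\to\infty}\frac1n\mathbb E\|\hat x-x\|_2^2\le\frac{\rho'}{\delta-\rho'}\,\sigma^2+\varepsilon.\tag{3.1}$$

No assumption is made on the shape of the clusters.

### 3.3. Random walks on the frequency grid

We consider the Markov sampler of [5] with a uniform target. The chain starts from a uniform frequency. At each step, with probability $\alpha\in(0,1]$, it jumps to an independent uniform frequency. Otherwise it proposes a uniform neighbour in $\mathbb Z^d$, and moves there unless this leaves the grid. It is stopped when it has visited $\lceil\delta n\rceil$ distinct frequencies. Independent drawing is the case $\alpha=1$.

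**Theorem 3.2.** *This chain is a $\mu$-sampler for a mixing law of density $\delta$. In the model (2.1), the following holds.*

*(i) Let $d\le2$ and $\rho<\rho'<\delta<1$. For every ball $B$ there is $\alpha_0>0$ such that (3.1) is achieved by some scheme whenever $0<\alpha\le\alpha_0$, $\sigma\le\sigma_0$ and $\varepsilon>0$.*

*(ii) Let $\delta<\delta_{\rm AMP}$ and $\sigma>0$, and assume that $\alpha=1$ or $d\ge3$. There is $r_0>0$, independent of $\alpha$, such that every scheme has limiting error at least $m(1-|B|)$ when $B$ has radius at most $r_0$.*

*Here $\sigma_0$ and $m$ are the constants of Theorem 3.1 and Proposition 2.4.*

The proof is in Appendix 3. The dimension enters through the recurrence or transience of the simple random walk.

**Remark 3.** Both parts can apply to the same imaging problem. Let $d=2$ and $\rho<\delta<\delta_{\rm AMP}$. Choose $\sigma$ small, then $B$ small, then $\alpha$ small. With the same number of samples, the random walk gives an error $O(\sigma^2)$, while independent drawing gives an error of order one for every scheme. This does not contradict [5], which concerns $\ell_1$ reconstruction.

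## 4. Travelling salesman-based variable density sampling

### 4.1. Definitions

Let $\Psi$ be the synthesis operator of a periodized orthonormal wavelet basis with finite filters and a fixed number $J$ of levels, for example the Symmlet basis of [5]. Write $N=2^JN'$ and $q=2^{Jd}$. The basis consists of the translates by $2^J\mathbb Z^d$ of $q$ fixed, finitely supported functions $\phi_1,\dots,\phi_q$. The coefficients thus form $q$ arrays $x^{(1)},\dots,x^{(q)}$ of side $N'$.

We assume that each array follows the signal model in (2.1), with its own law, its own sparsity $\rho_c\in(0,1]$, and the same empty ball $B$. Sparsity may therefore depend on the scale. Let $\bar\rho=q^{-1}\sum_c\rho_c$. The data are entries of $F(\Psi x+\sigma z)$.

### 4.2. Main result

**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon>0$, and consider the model of Section 4.1. For all large $N'$, there is a deterministic nearest-neighbour path in the frequency grid, of length at most $(\bar\rho+\varepsilon)n$, and an estimator $\hat x$ computed from the samples on this path in $O(n\log n)$ operations, such that*
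$$\limsup_{N'\to\infty}\frac1n\mathbb E\|\hat x-x\|_2^2\le\varepsilon$$
*for all sufficiently small $\sigma\ge0$.*

The proof is in Appendix 4, and the sampling density is given in (A.7). For Gaussian nonzero coefficients, the argument of Remark 1 shows that the error cannot be made arbitrarily small at a rate below $\bar\rho(1-|B|)$. This lower bound holds even for unconstrained samples and unlimited computation.

## 5. Discussion and perspectives

**Which mixing property matters?** For the schemes studied here, performance is determined by the spectral densities in (2.3). Absolute continuity of the spectrum makes the aliasing Gaussian. Once this holds, long correlations are useful, because they let the reconstruction spread from the seed.

**What is not proved?** The results concern the mean square error for random signals, and give no exact or uniform recovery. Proposition 2.4 is a lower bound for the schemes of Definition 2.2, not for all algorithms. The walk without jumps, $\alpha=0$, is not covered. The continuous path of Theorem 4.1 is obtained by a different construction.

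**Is the effect visible in practice?** Our values of $p_0$ and $\alpha_0$ are extremely small, and the constants in $O(n\log n)$ are large. We have not performed simulations, and slew-rate constraints are not imposed. Whether a useful part of the gain remains at clinical resolutions is open.

## Appendix 1 - proof of Theorem 2.3

A scheme is Lipschitz in $(x,z)$, uniformly in $N$ and in the mask. By passing to almost surely convergent subsequences and conditioning, we may assume that the masks are deterministic.

### An algebra of matrices

For local $\varphi$, let $C_\varphi=F^*\operatorname{diag}(\varphi(\theta_k\omega^N))F$, and let $E_h=\operatorname{diag}(e(h\cdot u_j))$. Then
$$C_\varphi C_{\varphi'}=C_{\varphi\varphi'},\qquad C_\varphi^*=C_{\bar\varphi},\qquad C_\varphi E_h=E_hC_{T_h\varphi}.$$
Hence the finite sums of matrices $E_hC_\varphi$, with coefficients bounded in $N$, form an algebra $\mathcal A$ of matrix sequences. Its elements have bounded operator norm, and it contains their diagonal parts.

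We have $(C_\varphi)_{ij}=c(j-i)$, where $\varphi(\theta_k\omega^N)=\sum_lc(l)e(k\cdot l/N)$. Suppose that $\mathbb E_\mu\varphi=0$. By Parseval's identity and Definition 2.1, the measure with mass $|c(l)|^2$ at $l/N$ converges weakly to $S_\varphi(w)dw$. The limit has no atom, so $\max_l|c(l)|\to0$. It follows that
$$\max_{i\ne j}|A_{ij}|\to0\qquad\text{for all }A\in\mathcal A.\tag{A.1}$$

Below, $p$ always denotes a trigonometric polynomial. The relations above show that, uniformly in $i$,
$$\sum_j(C_\varphi)_{ij}\,p(u_j)\,(C_{\varphi'})_{ji}=\tilde p(u_i)+o(1)\tag{A.2}$$
for another trigonometric polynomial $\tilde p$. If $\varphi$ is centred and $\varphi'=\bar\varphi$, then $\tilde p(u)=\int p(u+w)S_\varphi(w)dw$.

### Graph sums

Let $\Gamma$ be a connected directed multigraph in which each edge $f$, from $f^-$ to $f^+$, carries a matrix $A^f$. Set
$$\Sigma(\Gamma)=\frac1n\sum_{j}\prod_fA^f_{j(f^-)j(f^+)},$$
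where $j$ runs over all labellings of the vertices by pixels. Let $\Sigma^\circ(\Gamma)$ be the same sum over injective labellings. Vertex factors $p(u_{j(v)})$ are included as loops.

We call $\Gamma$ *balanced* if every vertex has equal in-degree and out-degree. All its cuts then have even size. It is a *cactus* if, ignoring orientations, each edge lies on exactly one cycle. We use two published results.

- If $\Gamma$ is connected and has no bridge, then $|\Sigma(\Gamma)|\le\prod_f\|A^f\|$ for arbitrary matrices [15].
- A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $s$ parts is crossed by at least $2(s-1)$ edges [16, 18].

**Lemma A.1.** *If $\Gamma$ is balanced, carries matrices of $\mathcal A$ and is not a cactus, then $\Sigma^\circ(\Gamma)\to0$.*

*Proof.* Write $a\sim b$ if no cut of two edges separates the vertices $a$ and $b$. This is an equivalence relation, and it is trivial exactly for cacti. We first prove that, for every balanced $\Gamma$,
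$$\Sigma(\Gamma)-\Sigma(\Gamma/{\sim})\to0.\tag{A.3}$$
Identifying two equivalent vertices does not change the cuts of size two. By induction on the number of vertices, it suffices, when $\sim$ is nontrivial, to find distinct $a\sim b$ such that the terms with $j(a)\ne j(b)$ have total contribution $o(1)$.

Repeatedly absorb loops into adjacent edges, and sum out vertices of degree two. The matrices remain in $\mathcal A$. The relation $\sim$ is unchanged on the remaining vertices, and no vertex of a nontrivial class is removed. We obtain a loopless graph with at least two vertices and all degrees at least four.

Let $D$ be a minimal nonempty set of vertices with at most two boundary edges. It may be the whole vertex set. Then $|D|\ge2$, and each nonempty proper subset of $D$ has at least four boundary edges. A partition of $D$ into $s\ge2$ parts is therefore crossed by at least $(4s-2)/2=2s-1$ edges internal to $D$. Pick an internal edge $f$ with ends $a,b$. Without $f$, the graph on $D$ still has two edge-disjoint spanning trees. In particular, $a\sim b$.

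Fix the label of any one vertex of $D$. Sum the absolute value of the product of the internal entries over the other labels, subject to $j(a)\neq j(b)$. Rows and columns have bounded $\ell_2$ norm, so the sum of the squared entries along either spanning tree is bounded. By the Cauchy–Schwarz inequality and (A.1) applied to $A^f$, the whole sum is $o(1)$, uniformly.

If $D$ is the whole vertex set, we are done. Otherwise one edge enters $D$ and one leaves it. Summing out $D$, subject to $j(a)\ne j(b)$, replaces it by a single matrix whose absolute row and column sums are $o(1)$. Its operator norm tends to zero, and [15] gives (A.3).

Finally, let $a\sim b$ be distinct. Write the indicator of injectivity as the product of $1-\mathbf 1_{j(v)=j(v')}$ over all pairs, and expand every factor except that of $\{a,b\}$. Then $\Sigma^\circ(\Gamma)$ is a finite signed sum of differences $\Sigma(\Gamma')-\Sigma(\Gamma'/\{a=b\})$, where $\Gamma'$ is a quotient of $\Gamma$. We still have $a\sim b$ in $\Gamma'$, so each difference tends to zero by (A.3). $\square$

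### Trees

Let $\xi_j=(X_j,z_j)$. A function $g(\xi)$ has *charge* $s\in\mathbb Z$ if $g(e(t)\xi)=e(st)g(\xi)$ for all $t$. By rotation invariance, $\mathbb Eg=0$ unless $s=0$.

By a *tree* we mean a finite rooted tree with the following data.

- Each edge has an orientation and carries a matrix $C_\varphi$ with $\varphi$ centred.
- Each non-root vertex $v$ carries a function $p_v(u)g_v(\xi)$. Here $g_v$ is bounded and continuous, and its charge is the in-degree of $v$ minus its out-degree.
- If a non-root vertex $v$ has exactly one child, then $\mathbb Eg_v=0$.

For a tree $\mathfrak t$, let $Z_{\mathfrak t}(i)$ be the sum of the product of all these factors over the injective labellings that send the root to $i$. The complex conjugate of $Z_{\mathfrak t}$ is the vector of a tree with reversed edges. A *branch* is a tree whose root has one child. Every tree is a union of branches sharing the root.

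**Lemma A.2.** *There are trigonometric polynomials $K(\mathfrak s,\mathfrak s')$, indexed by pairs of branches, such that for all trees $\mathfrak t_1,\dots,\mathfrak t_r$ and all bounded measurable $g$,*
$$\mathbb E\Big[p(u_I)g(\xi_I)\prod_{l}Z_{\mathfrak t_l}(I)\Big]\to\mathbb Eg\int p(u)\sum_{\pi}\prod_{\{\mathfrak s,\mathfrak s'\}\in\pi}K(\mathfrak s,\mathfrak s')(u)\,du.$$
*Here $\pi$ runs over the pairings of all the branches in which no pair lies within one tree. Moreover, $K(\mathfrak s,\mathfrak s')=0$ if the two root edges have the same orientation.*

*Proof.* Merge the roots into a single tree $\mathfrak T$, and group the labellings by their pattern of coincidences. A pattern is a partition of the vertices in which each block contains at most one vertex of each $\mathfrak t_l$. The expectation factorizes over the blocks. It vanishes unless all non-root blocks have total charge zero, and in that case the quotient graph is balanced. By Lemma A.1, only cacti contribute.

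Consider a cactus with a nonzero expectation factor, and a non-root block $b$. There is a unique cycle through $b$ that leads towards the root. Deleting its two edges at $b$ separates a set $D_b\ni b$ from the root. The preimage of $D_b$ in $\mathfrak T$ has exactly two boundary edges. It is therefore either a full subtree with a smaller full subtree removed, or a union of two disjoint full subtrees.

In the first case, the preimage lies in a single $\mathfrak t_l$, so none of its vertices are identified. Any edge inside $D_b$ would then be a bridge, which is impossible. Thus the preimage is a single vertex, which has one child and is alone in its block. Its expectation is zero, a contradiction.

Hence the second case holds for all $b$. Each non-root block consists of two vertices from different trees, and its two edges on the cycle are their parent edges. An edge is the parent edge of only one vertex, so every cycle has length two. It follows that the pattern pairs the branches and identifies paired branches by an isomorphism of rooted trees. By balance, identified edges have opposite orientations.

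The quotient is now a tree of double edges. Each double edge has entries that are uniformly $o(1)$, and bounded absolute row and column sums. Injectivity may therefore be dropped at a cost $o(1)$. Summing from the leaves to the root by (A.2) gives one trigonometric polynomial for each pair of branches and each isomorphism. We define $K$ by summing over the isomorphisms. $\square$

Write $\|H\|_*=\limsup_N(\mathbb E|H_I|^2)^{1/2}$. A *combination* of trees is a finite sum of vectors $p(u_i)Z_{\mathfrak t}(i)$. We extend $K$ bilinearly to combinations of branches.

Let $Z$ be a combination of branches whose root edges point away from the root, and put $\tau_Z=K(Z,\bar Z)\ge0$. Lemma A.2 has two consequences.

First, by the method of moments, $(u_I,\xi_I,Z_I)$ converges in law to $(u,\xi,\sqrt{\tau_Z(u)}G)$, with $u,\xi,G$ independent. All moments of $Z_I$ are bounded.

Second, let $Z^{[l,m]}$ be obtained by joining $l$ copies of $Z$ and $m$ copies of $\bar Z$ at the root, multilinearly. Let $W_{l,m}(s;\tau)$ be the Wick polynomial with leading term $s^l\bar s^m$ for the variable $\sqrt\tau G$. Moments of Wick polynomials are sums over pairings with no pair inside a factor [9, Chapter 3]. This is the rule of Lemma A.2. Expanding the square therefore gives
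$$\|Z^{[l,m]}-W_{l,m}(Z;\tau_Z)\|_*=0.\tag{A.4}$$

**Lemma A.3.** *Give the root of a tree $\mathfrak t$ the factor $pg$, and attach it to a new root by an edge that points away from the new root and carries $C_\varphi$. If the result $\mathfrak t^+$ satisfies the conditions defining a tree, then $\|C_\varphi(pgZ_{\mathfrak t})-Z_{\mathfrak t^+}\|_*=0$.*

*Proof.* At pixel $i$, the difference collects the labellings in which some vertex $v$ of $\mathfrak t$ has label $i$. If $v$ is the old root $o$, the factor $(C_\varphi)_{ii}$ tends to zero. Otherwise, identifying $v$ with the new root creates a cycle through $o$.

Expand the mean square of this term into two copies sharing the root. As before, only cacti can contribute. In such a cactus, delete the two edges at $o$ of the cycle of the first copy. This separates the block of $o$ from the root. The second copy remains connected to the root, and so does the part of the first copy that contains $v$. The separated part thus consists of $o$ and its other branches, with no identifications. A cactus has no bridge, so there are no other branches. Hence $o$ has one child and is alone in its block, and the term contains the factor $\mathbb Eg=0$. $\square$

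### The induction

Let $\mathcal G$ be the closure for $\|\cdot\|_*$ of the combinations of branches whose root edges point away from the root. The form $K(Z,\bar Z')(u)$ is positive semidefinite for each $u$, so
$$\|\sqrt{\tau_Z}-\sqrt{\tau_{Z'}}\|_{L^2}\le\|Z-Z'\|_*.$$
Every $H\in\mathcal G$ therefore has a *profile* $\tau_H\in L^1(\mathbb T)$, such that $(u_I,\xi_I,H_I)\to(u,\xi,\sqrt{\tau_H(u)}G)$ in law and with second moments. The vector space $\mathcal G$ is stable under multiplication by the indicator of a cube, as one sees by approximating the indicator with trigonometric polynomials.

**Lemma A.4.** *Let $H\in\mathcal G$. Let $f(u,\xi,s)$ be $L$-Lipschitz in $(\xi,s)$, and continuous for $u$ outside a closed null set. Assume that*
$$f(u,e(t)\xi,e(t)s)=e(t)f(u,\xi,s),\qquad\mathbb E\big[f(u,\xi,\sqrt{\tau_H(u)}G)\,\bar G\big]=0\ \text{ for a.e. }u.$$
*For every centred local $\varphi$, the vector $C_\varphi\big(f(u_j,\xi_j,H_j)\big)_j$ belongs to $\mathcal G$. Its profile is $\int v(u+w)S_\varphi(w)dw$, where $v(u)=\mathbb E|f(u,\xi,\sqrt{\tau_H(u)}G)|^2$.*

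*Proof.* Choose a combination $Z$ as in the definition of $\mathcal G$, with $\|H-Z\|_*\le\epsilon$. We work in the $L^2$ space of the law of $(u,\xi,\sqrt{\tau_Z(u)}G)$. Since $\tau_Z$ is bounded, the functions $p(u)g(\xi)W_{l,m}(s;\tau_Z(u))$, with $g$ bounded and continuous, span a dense subspace. By averaging over rotations, $f$ can be approximated using only terms in which $g$ has charge $1+m-l$.

The projection of $f$ onto the closure of $\{p(u)s\}$ has norm at most $L\epsilon$, because
$$\big|\mathbb E[f(u,\xi,\sqrt{\tau_Z}G)\bar G]\big|\le L\,|\sqrt{\tau_Z}-\sqrt{\tau_H}|.$$
Removing this projection from an approximating sum centres $g$ in the terms with $(l,m)=(1,0)$, and leaves the other terms unchanged. The terms with $(l,m)=(0,1)$ have $g$ of charge 2, which is already centred. We obtain a finite sum $P$ within distance $(L+1)\epsilon$ of $f$, in which $\mathbb Eg=0$ whenever $l+m=1$.

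Convergence in law and uniform integrability give
$$\|f(u,\xi,H)-P(u,\xi,Z)\|_*\le(2L+1)\epsilon.$$
By (A.4) and Lemma A.3, the vector $C_\varphi P(u,\xi,Z)$ is at distance zero from a combination of branches with outward root edges. By the construction of $K$ and (A.2), its profile is $\int v_P(u+w)S_\varphi(w)dw$, where $v_P(u)=\mathbb E|P(u,\xi,\sqrt{\tau_Z(u)}G)|^2$. Now let $\epsilon\to0$. The norm of $C_\varphi$ is bounded and $v_P\to v$ in $L^1$, which proves the lemma. $\square$

*Proof of Theorem 2.3.* Put $f^t=x+\sigma z-x^t$. Weights vanish off the mask, so (2.2) reads
$$r^t=x+\sigma z+H^t,\qquad H^t=\sum_Q\mathbf 1_Q\,C_{\psi_{t,Q}-1}f^t,$$
where $Q$ runs over the cubes of the grid. Lemma A.4 with $H=0$ shows that $H^0\in\mathcal G$, with profile $\tau_0-\sigma^2$.

Assume that $H^t\in\mathcal G$ has profile $\tau_t-\sigma^2$. The vector $f^{t+1}$ is obtained by evaluating at $s=H^t_j$ the function
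$$f(u,\xi,s)=X^u+\sigma z-\eta_{t,u}(X^u+\sigma z+s).$$
In the limit law, $\sigma z+\sqrt{\tau_t-\sigma^2}\,G$ is Gaussian with variance $\tau_t$. The conditional expectations of $z$ and $G$ given this sum are multiples of it. By condition 3 of Definition 2.2, the output of the denoiser is therefore uncorrelated with both $G$ and $z$. The first fact is the hypothesis of Lemma A.4, and the second gives $\mathbb E|f|^2=v_{t+1}(u)$. Thus $H^{t+1}\in\mathcal G$, with profile $\tau_{t+1}-\sigma^2$. Both assertions of the theorem follow. $\square$

## Appendix 2 - proof of Theorem 3.1

By Theorem 2.3, it suffices to study (2.3). We use a potential to build a barrier for this recursion, and then slide the barrier over the torus. Potentials are a standard tool for spatial coupling [6, 21], and the sliding argument comes from reaction–diffusion equations [1]. The specific point here is a potential that applies to an arbitrary mask.

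### The denoiser

Set $\kappa=\rho'/(1-\rho')$ and $b=1+\mathbb E|X|^2$. For $\lambda>0$, define
$$\zeta(r)=re^{-|r|^2/\lambda},\qquad\gamma_\tau=\mathbb E[\zeta(X/\sqrt\tau+G)\bar G],\qquad\eta_\tau(r)=r-\frac{\sqrt\tau}{\gamma_\tau}\zeta(r/\sqrt\tau),$$
and $\eta_0(r)=r$. This denoiser is divergence-free at level $\tau$. By dominated convergence, as $\tau\to0$, we have $\gamma_\tau\to(1-\rho)(1+1/\lambda)^{-2}$ and
$$\frac{\mathbb E|\eta_\tau(X+\sqrt\tau G)-X|^2}{\tau}=\frac{\mathbb E|\zeta(X/\sqrt\tau+G)|^2}{|\gamma_\tau|^2}-1\to\frac{(1+1/\lambda)^4}{(1-\rho)(1+2/\lambda)^2}-1 .$$
Fix $\lambda$ so large that this limit is less than $\kappa$. There is then $\bar\tau>0$, with $\kappa\bar\tau\le b$, such that $\eta_\tau$ has error at most $\kappa\tau$ for $0\le\tau\le\bar\tau$. On this interval the family is uniformly Lipschitz and jointly continuous. Inside $B$ we always use the zero denoiser. Set
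$$\Phi(s)=\kappa s\quad\text{if }0\le s\le\bar\tau,\qquad\Phi(s)=b\quad\text{if }s>\bar\tau.$$
This function is nondecreasing and left-continuous.

### The optimal weights

In this appendix, a *profile* is a Borel function on $\mathbb T$ bounded above and below by positive constants. For a profile $v$, define
$$\mathcal Lv(u)=\inf_\psi\int v(u+w)S_\psi(w)\,dw,$$
where $\psi$ runs over all weights. Local weights give the same infimum, by conditioning on large windows. The map $\mathcal L$ is monotone and commutes with translations.

**Lemma A.5.** *The function $\mathcal Lv$ is continuous. If profiles $v^t$ increase pointwise to a profile $v$, then $\mathcal Lv^t\to\mathcal Lv$ pointwise.*

*Proof.* Let $T_h=\int e(h\cdot w)P(dw)$ be the spectral resolution of the shift, and set $V_u=\int v(u+w)P(dw)$. For centred $\varphi$,
$$\|(V_u-V_{u'})\varphi\|^2=\int|v(u+w)-v(u'+w)|^2S_\varphi(w)\,dw .$$
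Since $S_\varphi\in L^1$, the map $u\mapsto V_u$ is strongly continuous on centred functions.

Let $\varphi_0=\omega_0/\delta-1$, and let $Q$ project onto the centred functions that vanish on $\{\omega_0=0\}$. The functions $\psi-1$ form the affine space $\varphi_0+\operatorname{ran}Q$. Hence
$$\mathcal Lv(u)=\langle V_u\varphi_0,\varphi_0\rangle-\langle(QV_uQ)^{-1}QV_u\varphi_0,QV_u\varphi_0\rangle,$$
with the inverse taken on $\operatorname{ran}Q$. Inversion is strongly continuous on uniformly positive bounded operators, which proves continuity. The second claim follows from the same formula, since $V_u^t\to V_u$ strongly. $\square$

### The potential

On $L^2(\mathbb T;L^2(\mu))$, let $U_h$ act as $e(h\cdot u)T_h$, and let bounded functions of $\omega$ act by multiplication. On the von Neumann algebra generated by these operators, put $\operatorname{tr}A=\langle A\mathbf 1,\mathbf 1\rangle$. We have
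$$\operatorname{tr}(\varphi U_h\varphi'U_{h'})=\mathbf 1_{h+h'=0}\,\mathbb E_\mu[\varphi\,T_h\varphi'],$$
which is symmetric in the two factors by stationarity. Thus $\operatorname{tr}(AA')=\operatorname{tr}(A'A)$ on the whole algebra, by separate weak continuity.

The operator $V=(V_u)_u$ is the Borel function $v$ of the group $(U_h)$, so it belongs to the algebra. Let $M$ be multiplication by $\omega_0$, and define
$$\mathcal E(v)=\operatorname{tr}\log(MVM+1-M).$$

**Lemma A.6.** *For every profile $v$ and every bounded real Borel function $g$,*
$$\frac{d}{ds}\Big|_{s=0}\mathcal E(v+sg)=\int\frac{g(u)}{v(u)+\mathcal Lv(u)}\,du.\tag{A.5}$$
*If $v^0$ equals $a\in(0,b)$ on $B$ and $b$ elsewhere, then*
$$\mathcal E(v^0)-\mathcal E(b)\le-\delta|B|\log\frac ba+\frac{b^2}{2a^2}\sum_{h\in\mathbb Z^d}|\widehat{\mathbf 1_B}(h)|^2\min\big(1,\|h\|_1\operatorname{per}(\mu)\big).\tag{A.6}$$

*Proof.* Write $A=MVM+1-M$, and let $V'$ be the operator associated with $g$. By the trace property, the derivative equals $\operatorname{tr}(MA^{-1}MV')$. Since $V'_u1=g(u)1$, this is $\int g(u)\langle A_u^{-1}\omega_0,\omega_0\rangle\,du$. By the Cauchy–Schwarz inequality,
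$$\frac1{\langle A_u^{-1}\omega_0,\omega_0\rangle}=\min\big\{\langle V_u\psi,\psi\rangle:\ \psi=M\psi,\ \langle\psi,\omega_0\rangle=1\big\}=v(u)+\mathcal Lv(u).$$
This proves (A.5).

Let $\Pi$ be the projection associated with $\mathbf 1_B$, and set $Y=M\Pi M$. Then $\mathcal E(v^0)-\mathcal E(b)=\operatorname{tr}\log(1-(1-a/b)Y)$. For $s\in[0,1]$, we have
$$\log\big(1-(1-a/b)s\big)\le-s\log\frac ba+\frac{b^2}{2a^2}s(1-s),$$
because the right side minus the left side is concave and vanishes at both ends. Now $\operatorname{tr}Y=\operatorname{tr}(M\Pi)=\delta|B|$. Moreover $\Pi M\mathbf 1=\sum_h\widehat{\mathbf 1_B}(h)e(h\cdot u)\omega_h$, so
$$\operatorname{tr}(Y-Y^2)=\|(1-M)\Pi M\mathbf 1\|^2=\sum_h|\widehat{\mathbf 1_B}(h)|^2\mu(\omega_0=0,\ \omega_h=1).$$
A union bound along a lattice path from $0$ to $h$ gives (A.6). $\square$

### The barrier

**Lemma A.7.** *There is $\nu\in(0,\bar\tau/2)$, independent of $B$ and $\mu$, and for every $B$ there is $p_0>0$, such that the following holds. If $\operatorname{per}(\mu)\le p_0$, there is a profile $v^*\le b$, equal to $b$ outside $B$ but not everywhere, with*
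$$\Phi(\mathcal Lv^*+2\nu)\le v^*\quad\text{on }\mathbb T.$$

*Proof.* Put $a=2\kappa\nu$. For $s\in[a,b]$, set
$$\chi(s)=\min(s/\kappa,\bar\tau)-2\nu\ge0,\qquad R(s)=\int_a^s\frac{ds'}{s'+\chi(s')},\qquad\mathcal J(v)=\mathcal E(v)-\int R(v(u))\,du.$$
For $s\le\kappa\bar\tau$, we have $s+\chi(s)=s/\rho'-2\nu$, which equals $a$ at $s=a$. Therefore
$$R(b)\le\rho'\log\frac{\kappa\bar\tau}{\rho'a}+\log\frac b{\kappa\bar\tau}\le\rho'\log\frac ba+C_0,$$
where $C_0$ does not depend on $\nu$. Fix $\nu$ so small that $(\delta-\rho')\log(b/a)\ge C_0+1$. By dominated convergence, we may then fix $p_0$ so that the last term of (A.6) is less than $|B|$. Since $R(a)=0$, we obtain
$$\mathcal J(v^0)-\mathcal J(b)=\mathcal E(v^0)-\mathcal E(b)+|B|R(b)<0.$$

Define $v^{t+1}=\Phi(\mathcal Lv^t+2\nu)$ on $B$, and $v^{t+1}=b$ elsewhere. We have $v^1\ge v^0$, so this sequence increases to a limit $v^*\le b$. By Lemma A.5 and the left-continuity of $\Phi$, the limit satisfies $v^*=\Phi(\mathcal Lv^*+2\nu)$ on $B$. Outside $B$ the required inequality is trivial.

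It remains to show that $v^*\not\equiv b$. Let $g=v^{t+1}-v^t\ge0$, and let $v=v^t+sg$ with $0\le s<1$. Wherever $g>0$, we have $v<\Phi(\mathcal Lv^t+2\nu)$. In both cases of the definition of $\Phi$, this implies $\chi(v)\le\mathcal Lv^t\le\mathcal Lv$. By (A.5),
$$\frac d{ds}\mathcal J(v)=\int g\,\Big(\frac1{v+\mathcal Lv}-\frac1{v+\chi(v)}\Big)\le0 .$$
Thus $\mathcal J(v^t)$ is nonincreasing. The same formula shows that $\mathcal J$ is Lipschitz in $L^1$ on profiles with values in $[a,b]$. Hence $\mathcal J(v^*)\le\mathcal J(v^0)<\mathcal J(b)$. $\square$

### End of the proof

Let $\beta=\kappa(1-\delta)/\delta$, which is less than 1 because $\rho'<\delta$. Choose $\sigma_0\le1$ such that
$$(1+1/\kappa)\sigma_0^2\le\min\big(\nu/2,\ (1-\beta)\bar\tau\big),$$
and let $\sigma\le\sigma_0$. Call a profile $v$ *attainable* if some scheme has $v_t\le v$ everywhere for some $t$.

*Step 1: if $v$ is attainable, so is $\Phi(\mathcal Lv+\nu)$.* For a fixed weight $\psi$, the function $u\mapsto\int v(u+w)S_\psi(w)dw$ is continuous. By Lemma A.5 and compactness, there is a grid, and a local weight $\psi_Q$ for each of its cubes $Q$, such that
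$$\int v(u+w)S_{\psi_Q}(w)\,dw\le m_Q+\nu/2\quad\text{for all }u\in Q,\qquad m_Q:=\inf_Q\mathcal Lv.$$
With these weights, $\tau_t+\sigma^2/\kappa\le m_Q+\nu$ on $Q$.

If $m_Q+\nu\le\bar\tau$, use $\eta_{\tau_t(u)}$ on $Q\setminus B$. This gives $v_{t+1}\le\sigma^2+\kappa\tau_t\le\Phi(m_Q+\nu)$. Otherwise use the zero denoiser, which gives $v_{t+1}\le b=\Phi(m_Q+\nu)$. On $B$ we have $v_{t+1}=\sigma^2\le\Phi(\nu)$. The claim follows since $\Phi$ is nondecreasing.

*Step 2: the constant $\kappa\bar\tau$ is attainable.* We have $v_0=\sigma^2\le v^*$ on $B$, and $v_0\le b=v^*$ elsewhere. So $v^*$ is attainable. This is where the empty ball is needed.

Choose $r>0$ such that $\mathcal Lv^*$ varies by at most $\nu$ between points at distance at most $r$. Let $w_0=0,w_1,\dots,w_m$ be an $r$-dense sequence in $\mathbb T$ whose steps have length at most $r$. Set $v^{(i)}=\min_{l\le i}v^*(\cdot+w_l)$. For $l\le i+1$, the point $w_l$ is within distance $r$ of one of $w_0,\dots,w_i$. Hence
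$$\Phi(\mathcal Lv^{(i)}+\nu)\le\Phi\big(\mathcal Lv^*(\cdot+w_l)+2\nu\big)\le v^*(\cdot+w_l).$$
By Step 1 and induction, $v^{(m)}$ is attainable.

There is a point $u_0$ with $v^*(u_0)<b$, and at this point $\mathcal Lv^*(u_0)+2\nu\le\bar\tau$. For every $u$, some $u+w_l$ is within distance $r$ of $u_0$. Therefore $\mathcal Lv^{(m)}+\nu\le\bar\tau$ everywhere, and Step 1 proves the claim.

*Step 3: contraction.* From now on, use the weight $\omega_0/\delta$, whose variance is $(1-\delta)/\delta$. If $s_t:=\sup v_t\le\kappa\bar\tau$, then $\tau_t\le\sigma^2+\beta s_t/\kappa\le\bar\tau$. The denoiser $\eta_{\tau_t(u)}$ gives
$$s_{t+1}\le\beta s_t+(1+\kappa)\sigma^2\le\kappa\bar\tau .$$
It follows that
$$\limsup_t s_t\le\frac{(1+\kappa)\sigma^2}{1-\beta}=\frac{\delta\sigma^2}{\delta-\rho'}.$$
Subtracting $\sigma^2$ and stopping after finitely many steps gives (3.1). $\square$

## Appendix 3 - proof of Theorem 3.2

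Let $R$ be the range of a simple random walk on $\mathbb Z^d$, started at $0$ and killed with probability $\alpha$ before each step. Put $\ell=\log(1/(1-\delta))$. Let $\mu$ be the Boolean model of Example 2 with $\lambda=\ell/\mathbb E|R|$. It is mixing and has density $\delta$.

The jumps cut the chain into independent pieces with uniform starting points and geometric lengths. Consider the first $P(\lambda'n)$ pieces, where $P$ is an independent Poisson process of rate one. Their union can be coupled with the Boolean model of intensity $\lambda'$. The two masks differ only because of pieces whose unconstrained trajectories meet both the grid and its complement. The expected total length of these pieces is $O(N^{d-1})$. The union is thus a sampler for that Boolean model.

For each small $\epsilon>0$, with probability tending to one, the stopped mask lies between the unions corresponding to $\lambda-\epsilon$ and $\lambda+\epsilon$. So it differs from the union corresponding to $\lambda$ on $o(n)$ sites, in probability. It is therefore a $\mu$-sampler.

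*(i)* By the Markov property at the first visit to $k$,
$$\mu(\omega_0=1,\ \omega_h=0)\le\lambda\sum_k\mathbb P(k\in R,\ k+h\notin R)\le\ell\,\mathbb P(h\notin R).$$
Hence $\operatorname{per}(\mu)\le2\ell\,\mathbb P(e_1\notin R)$. For $d\le2$, recurrence implies that this tends to zero with $\alpha$, and Theorem 3.1 applies.

*(ii)* For $\alpha=1$, we have $\Lambda=|B|$, and Proposition 2.4 applies. Let $d\ge3$, and let $\pi(h)$ be the probability that the walk without killing ever visits $h$. Then $\pi(h)\to0$ as $|h|\to\infty$. The mean number of pieces that cover both $0$ and $h$ is at most $2\ell\pi(h)$. Therefore
$$0\le\operatorname{Cov}(\omega_0,\omega_h)\le e^{2\ell\pi(h)}-1 .$$
Let $r\le1/4$ be the radius of $B$, and let $L=\lfloor1/(4r)\rfloor$. On $\{|w|\le r\}$, the function $|L^{-d}\sum_{h\in\{0,\dots,L-1\}^d}e(h\cdot w)|^2$ is bounded below by a constant $c_d>0$. Integrating its translates against $S_{\omega_0}$ gives
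$$\sup_u\int_{B-u}S_{\omega_0}\le\frac1{c_dL^d}\sum_{\|h\|_\infty<L}\big(e^{2\ell\pi(h)}-1\big).$$
The right side does not depend on $\alpha$ and tends to zero with $r$. Proposition 2.4 completes the proof. $\square$

## Appendix 4 - proof of Theorem 4.1

*Reduction to small matrices.* Write each frequency as $k+N'a$, with $k\in\{0,\dots,N'-1\}^d$ and $a\in\{0,\dots,2^J-1\}^d$. If $F'$ denotes the Fourier transform of side $N'$, then
$$(F\Psi x)_{k+N'a}=\sum_{c=1}^qU_{ac}(k/N')\,(F'x^{(c)})_k,\qquad U_{ac}(s)=q^{-1/2}\sum_l\phi_c(l)\,e\big(-(s+a)\cdot l/2^J\big).$$
Since $F\Psi$ is unitary for every $N'$ and $U$ is continuous, $U(s)$ is unitary for all $s\in[0,1]^d$.

Order the arrays so that $\rho_1\ge\dots\ge\rho_q$. By the Cauchy–Binet formula, the first $l$ columns of $U(s)$ have an $l\times l$ minor of modulus at least $2^{-q/2}$. By continuity, we can choose sets $A_l(s)$ of $l$ rows, constant on the cubes of a fixed grid, for which this minor has modulus at least $2^{-q}$. The singular values of the submatrix are at most 1, so its inverse has norm at most $2^q$.

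*The mask.* Choose $1\ge\delta_1\ge\dots\ge\delta_q$, with $\delta_c=1$ if $\rho_c=1$, and $\rho_c<\delta_c<\min(1,\rho_c+\varepsilon/3)$ otherwise. Take nested sets $\Omega_1\supset\dots\supset\Omega_q$ as follows. If $\delta_c=1$, then $\Omega_c$ is the whole grid. The others are Boolean models of cubes of side $L$, of densities $\delta_c$, coupled by thinning.

Their perimeters are $O(1/L)$, so Theorem 3.1 applies to each of them when $L$ is large. Fix a realization for which the ergodic theorem holds for all local functions.

Let $l(k)$ be the number of sets $\Omega_c$ that contain $k$. We sample the frequencies $k+N'a$ with $a\in A_{l(k)}(k/N')$, where $A_0=\emptyset$, and we call this set $\Omega$. For large $N'$,
$$|\Omega|=\sum_c|\Omega_c|\le(\bar\rho+\varepsilon/2)n.$$
With $\delta_{q+1}=0$, the limit density of $\Omega$ near the frequency $N'(s+a)$ is
$$\sum_{l=1}^q(\delta_l-\delta_{l+1})\,\mathbf 1_{a\in A_l(s)}.\tag{A.7}$$

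*The estimator.* We reconstruct the arrays in the order $c=q,q-1,\dots,1$. If $k\in\Omega_c$, then $l(k)\ge c$, so the arrays of index greater than $l(k)$ have already been estimated. Subtract their contribution from the samples at $k$, and invert the $l(k)\times l(k)$ submatrix. This gives $F'x^{(c)}$ on $\Omega_c$, up to an error. Apply to these values a scheme of Theorem 3.1 designed for zero noise and root mean square error $\varepsilon_c$. If $\delta_c=1$, simply invert $F'$.

This reconstruction is Lipschitz in its data, with a constant $L_c$ independent of $N'$. Let $\Delta_c$ be the upper limit of the root mean square error per coefficient in array $c$. By Parseval's identity,
$$\Delta_c\le\varepsilon_c+2^qL_c\Big(\sqrt q\,\sigma+\sum_{c'>c}\Delta_{c'}\Big).$$
Choose $\varepsilon_1$ first, which fixes $L_1$. Then choose $\varepsilon_2$ small in terms of $L_1$, which fixes $L_2$, and so on. Choose the bound on $\sigma$ last. In this way $\Delta_c^2\le\varepsilon$ for all $c$. The total cost is $O(n\log n)$.

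*The path.* Apart from $O(N^{d-1})$ exceptions, a lattice edge between $\Omega$ and its complement corresponds to a boundary edge of some $\Omega_c$. For large $N'$ there are therefore at most $Cn/L$ such edges, with $C$ independent of $L$.

Tile the frequency grid by boxes of side $D$, truncated at its boundary. At most $Cn/L$ boxes meet both $\Omega$ and its complement. Visit all the boxes in serpentine order, and sweep each box that meets $\Omega$ by a serpentine path. Passing from one box to the next takes $O(D)$ steps. The resulting path visits $\Omega$ and has length at most
$$|\Omega|+\frac{CD^d}{L}\,n+\frac{C_d}{D^{d-1}}\,n .$$
Since $d\ge2$, we can choose first $D$ and then $L$, before fixing the schemes, so that the last two terms add up to at most $\varepsilon n/2$. $\square$
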